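# Limits of Wirtinger Flow over All Sampling Designs: Initialization, Conditioning and Basin Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wirtinger flow recovers a signal $x\in\mathbb C^n$ from on the order of $n\log n$ phaseless Gaussian measurements. Its authors asked whether the logarithm can be removed, possibly by using other sampling patterns. We prove that no choice of sampling vectors removes it from their guarantee. Let $m\ge n$ and $\theta=m/(n\log n)$. For every $m\times n$ sampling matrix and most signals, the spectral initializer has squared correlation $O(\theta)$ with the signal, and the Hessian at the signal has condition number $\Omega(1/\theta)$. Moreover, a ball of prescribed relative radius between $C\sqrt\theta$ and $1$ is not a basin, meaning an invariant set from all of whose points the small-step iteration converges to the signal. The last bound is nearly sharp: for $Cn\le m\le n\log n$ we construct a design with a basin of radius $c\sqrt\theta/\log(2/\theta)$. With $O(n)$ measurements this radius is of order $1/(\sqrt{\log n}\,\log\log n)$, whereas Gaussian vectors allow only $O(n^{-1/2})$. Our basin bounds concern guarantees that cover every starting point. They do not exclude convergence from almost every starting point.

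## 1 Introduction

Consider the problem of finding $x\in\mathbb C^n$, up to a global phase, from
$$
y_r=|a_r^*x|^2,\qquad r=1,\dots,m. \tag{1.1}
$$
The matrix $A$ with rows $a_r^*$ is called the *design*. Candès, Li and Soltanolkotabi [1] solve (1.1) by Wirtinger flow (WF), which computes a spectral estimate and then runs gradient descent on a least-squares loss. For Gaussian designs with $m\gtrsim n\log n$, they show that the estimate falls within relative distance $1/8$ of $x$, and that descent converges from every point of that ball [1, Theorem 3.3]. For polylogarithmically many coded diffraction patterns, they obtain a dimension-free rate in a smaller ball [1, Theorem 5.1].

They leave open whether the first theorem holds with $m$ proportional to $n$. They also suggest that suitable patterns might bring the sampling complexity in the second down to order $n$. Later work reached $O(n)$ Gaussian samples by changing the algorithm, for instance through truncation [2] or overparametrization [7].

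We keep the algorithm and change the sampling vectors. They may be deterministic or dependent, and may have any norms, so weighted least squares is included. We show that the initialization, the rate and the constant-radius basin each require $\Omega(n\log n)$ measurements, whatever the design.

This is not because all designs behave like the Gaussian one. Below $n\log n$ samples, a carefully unbalanced design has a basin that is larger by a factor $n^{1/2-o(1)}$. We determine the best possible radius up to a factor $O(\log\log n)$.

## 2 Algorithm: Wirtinger Flow with an Arbitrary Design

### 2.1 The iteration and its initialization

The loss and its Wirtinger gradient are
$$
f(z)=\frac1{2m}\sum_r\big(|a_r^*z|^2-y_r\big)^2,\qquad \nabla f(z)=\frac1m\sum_r\big(|a_r^*z|^2-y_r\big)a_ra_r^*z .
$$
The update is
$$
z_{\tau+1}=z_\tau-\frac{\mu}{\|z_0\|^2}\nabla f(z_\tau). \tag{2.1}
$$
The spectral initializer is a leading eigenvector of $Y=\frac1m\sum_r y_ra_ra_r^*$.

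### 2.2 Basins and rates

Write $\operatorname{dist}(z,x)=\min_\phi\|z-e^{i\phi}x\|$, and let $\phi(z)$ be a minimizer. For $0<\rho<1$, put
$$
E(\rho)=\{z:\operatorname{dist}(z,x)\le\rho\|x\|\}.
$$

**Definition 2.1.** The set $E(\rho)$ is a *basin* if there are arbitrarily small $\mu>0$ for which, from every $z_0\in E(\rho)$, the iterates (2.1) stay in $E(\rho)$ and $\operatorname{dist}(z_\tau,x)\to0$.

No rate is required. The conclusion of [1, Theorem 3.3] implies that $E(1/8)$ is a basin.

**Definition 2.2.** The loss is *regular* on $E(\rho)$ if, for some $\alpha>0$ and all $z\in E(\rho)$,
$$
\operatorname{Re}\langle\nabla f(z),z-e^{i\phi(z)}x\rangle\ge\alpha^{-1}\operatorname{dist}^2(z,x).
$$

On $E(\rho)$, the norm of $\nabla f$ is at most a multiple of $\operatorname{dist}(z,x)$. So this is the regularity condition of [1, Condition 7.9] with unspecified constants. By [1, Lemma 7.10], it makes $E(\rho)$ a basin with geometric convergence.

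The quadratic part of $f(x+h)$ is
$$
H_x(h)=\frac2m\sum_r\big(\operatorname{Re}\,\overline{a_r^*x}\,a_r^*h\big)^2 .
$$
It vanishes at $h=ix$. Let $\kappa(x)\in[1,\infty]$ be its condition number on $\{h:\operatorname{Im}x^*h=0\}$.

Suppose that $\operatorname{dist}(z_\tau,x)\le Cq^\tau\operatorname{dist}(z_0,x)$ for all $\tau$ and all $z_0$ near $x$. Linearizing (2.1) along the extreme eigenvectors of $H_x$ gives
$$
q\ge\frac{\kappa(x)-1}{\kappa(x)+1}. \tag{2.2}
$$

### 2.3 Why a logarithm appears

This subsection is heuristic. In an evenly spread design, the largest of the $y_r$ is about $\log n$ times their mean. Rotate the component of $x$ along that $a_r$ through a full circle. The other measurements charge little for this motion. Shrinking the circle to a point, however, forces $a_r^*z=0$ somewhere, and this costs at least $y_r^2/2m$. Descent therefore cannot carry the whole disc to the solution.

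A design can avoid this by concentrating its energy on a small subspace. But a typical signal has a short component in that subspace, and reversing that component is then a small perturbation. The lower bound balances these two effects.

## 3 Main Results

Throughout, $m\ge n$ (otherwise add zero rows), $A\ne0$, and
$$
\theta=\frac{m}{n\log n}.
$$
Fractions of signals are taken with respect to the uniform measure on the sphere.

### 3.1 Lower bounds for every design

**Theorem 3.1.** *For each $\eta\in(0,1)$ there is $C=C(\eta)$ such that, for $n\ge C$ and every $A\in\mathbb C^{m\times n}$, each of the following holds for at least a fraction $1-\eta$ of signals.*

1. *Every leading eigenvector $z_0$ of $Y$ obeys $|z_0^*x|^2\le C\theta\,\|z_0\|^2\|x\|^2$.*
2. *$\kappa(x)\ge 1/(C\theta)$.*
3. *$E(\rho)$ is not a basin, where $\rho$ is any prescribed radius with $C\theta\le\rho^2<1$.*

*Furthermore, whenever $\rho<1$ and $m\le\rho^4n^2/C$, the fraction of signals for which $E(\rho)$ is not a basin is at least*
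$$
\frac{1-\eta}{1+n^{-1}\exp\big(Cm/(\rho^2n)\big)}. \tag{3.1}
$$

Random designs gain nothing. By Fubini's theorem, for any distribution on designs and each of the three statements, there is a fixed signal for which that statement holds with probability at least $1-\eta$. Thus the order $n\log n$ in [1, Theorem 3.3] is optimal among all designs, separately for each half of that theorem.

By (3.1), when $m=O(n\log n)$ and $\rho=1/8$, the failure probability is at least $n^{-O(1)}$. So the polynomial failure probability in [1] cannot be made superpolynomially small.

### 3.2 A design with a nearly optimal basin

**Theorem 3.2.** *There are numerical constants $C,c>0$ with the following property. For $Cn\le m\le n\log n$ there is a random design such that, for each fixed $x\neq0$, with probability tending to one as $n\to\infty$, the loss is regular on $E(\rho)$ for*
$$
\rho=\frac{c\sqrt\theta}{\log(2/\theta)} .
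$$

In this range, the best basin radius therefore lies between $c\sqrt\theta/\log(2/\theta)$ and $C\sqrt\theta$. We do not know whether the factor $\log(2/\theta)$ is needed. Theorem 3.2 concerns the basin only, since parts 1 and 2 of Theorem 3.1 still apply to this design.

### 3.3 Balanced designs and the Gaussian model

Define the *effective dimension* of a design by
$$
n_A=\frac{\operatorname{tr}S}{\|S\|}\le n,\qquad S=\sum_r\|a_r\|^2a_ra_r^* .
$$
Tight frames with equal norms have $n_A=n$. When $n_A\asymp n$, the basin is much smaller than in Theorem 3.2.

**Theorem 3.3.** *Fix $\eta\in(0,1)$ and $\varepsilon\in(0,1/4)$, and let $n$ be sufficiently large. There is $C=C(\eta)$ such that the following hold for every design.*

1. *Suppose $m\le C^{-1}n_A\log n_A$. For a fraction at least $1-\eta$ of signals and every sufficiently small $\mu$, there is a starting point within distance $C\sqrt{m/(n\,n_A)}\,\|x\|$ of $x$ from which $f(z_\tau)\not\to0$.*
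2. *Suppose $m\le(\frac14-\varepsilon)n_A\log n_A$. For a fraction at least $\varepsilon^2/25$ of signals, $f$ is not regular on $E(3\sqrt{\log n/n})$.*

In the Gaussian model, the $a_r$ are independent standard complex Gaussian vectors.

**Theorem 3.4.** *In the Gaussian model, fix $x\ne0$, $\eta\in(0,1)$ and $\varepsilon>0$.*

1. *There is $C=C(\eta)$ such that, if $Cn\le m\le C^{-1}n\log n$, then with probability at least $1-\eta$ there is a stationary point $z$ with $f(z)>0$ and $\operatorname{dist}(z,x)\le C(\sqrt m/n)\|x\|$.*
2. *There is $\rho_\varepsilon>0$ such that, if $m\ge(\frac14+\varepsilon)n\log n$, then $f$ is regular on $E(\rho_\varepsilon)$ with probability tending to one.*

The stationary point defeats every step-size schedule. When $m/n$ is a large constant, its relative distance from $x$ is $O(n^{-1/2})$.

The second parts of the last two theorems identify a sharp constant. Among designs with $n_A=(1-o(1))n$, regularity on a ball of fixed radius with probability tending to one needs $(\frac14-o(1))n\log n$ samples. Gaussian vectors attain this constant.

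### 3.4 Comparison with earlier work

The closest result is due to Liu, Wang and Wu [6]. For real Gaussian vectors and $m=o(n\log n)$, they show that one-point convexity fails near the signal. This rules out a method of proof in one model. We treat every complex design and show that the basin guarantee itself fails. Their test perturbation is $-3/2$ times the component of $x$ along the vector with the largest measurement. We borrow it in Sections 5.5 and 5.7.

Chen and Candès [2] observed that one large measurement can take over the Gaussian spectral method. Preprocessing the data repairs this [2, 13]. On the positive side, the Gaussian landscape is benign for $m\gtrsim n\log n$ [4, 5, 7], and longer steps are safe along the spectrally initialized trajectory in the real model [3].

Lower bounds valid for all designs are known for the global condition number of the measurement map [10]. Those bounds are numerical constants, whereas Theorem 3.1 gives a diverging bound at most individual signals.

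Our topological step is a linking argument of a standard kind [15]. The construction uses the reference-beam idea of holography together with the polarization identity, as used for phase retrieval in [14].

## 4 Theory for the Coded Diffraction Model

Let $d_1,\dots,d_L\in\mathbb C^n$ be arbitrary patterns, not all zero. We observe the squared moduli of the discrete Fourier transforms of $\bar d_\ell\odot x$. Then $\theta=L/\log n$, and
$$
S=n\operatorname{diag}(w),\qquad w(t)=\sum_\ell\|d_\ell\|^2|d_\ell(t)|^2 .
$$
Theorem 3.1, part 1 of Theorem 3.3 and (2.2) give the following.

**Corollary 4.1.** *Suppose $L=o(\log n)$. For all but a vanishing fraction of signals, the spectral initializer is asymptotically orthogonal to $x$, the best local contraction factor of (2.1) tends to one, and $E(1/8)$ is not a basin.*

*Suppose in addition that $\max_tw(t)\le Kn^{-1}\sum_tw(t)$ for a fixed $K$. Then, for a fraction at least $1-\eta$ of signals and large $n$, no $E(\rho)$ with $\rho\ge C(\eta)\sqrt{KL/n}$ is a basin.*

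Thus no constant number of patterns can support the dimension-free contraction behind [1, Theorem 5.1]. The admissible patterns of [1] satisfy the extra hypothesis with high probability, because $n_A\ge\min_\ell\|d_\ell\|^2/\max_{\ell,t}|d_\ell(t)|^2$.

Gross, Krahmer and Kueng [8] proved that $\Omega(\log n)$ random erasure masks are needed to identify coordinate signals. Huang and Li [9] recently reached the optimal rate for PhaseLift. The obstruction in Corollary 4.1 is different: it is specific to WF, but it applies to all patterns and to most signals.

## 5 Proofs

### 5.1 Preliminaries

Our statements are invariant under rescaling $A$ or $x$. In the lower bounds we therefore take $x$ to be a standard complex Gaussian vector. We may lose a fixed multiple of $\eta$ in probability, since $\eta$ can be rescaled. We write $u[r]=a_r^*u$.

### 5.2 Formulas for the gradient

If $\operatorname{Im}x^*h=0$ and $\|h\|<\|x\|$, then $\operatorname{dist}(x+h,x)=\|h\|$. Up to phase, every point of $E(\rho)$ has the form $x+h$ for such an $h$. Put $L_r=2\operatorname{Re}\overline{x[r]}h[r]$ and $Q_r=|h[r]|^2$. Then
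$$
D(h):=\operatorname{Re}\langle\nabla f(x+h),h\rangle=\frac1{2m}\sum_r(L_r+Q_r)(L_r+2Q_r). \tag{5.1}
$$
For vectors $L,Q$ in a real inner product space and $0<\varepsilon<1$, completing squares gives
$$
\langle L+Q,L+2Q\rangle\ge(1-\varepsilon)\|L\|^2-\tfrac{9}{4\varepsilon}\min(\|L\|^2,\|Q\|^2), \tag{5.2}
$$
$$
\langle L+Q,L+2Q\rangle\ge-\min(\|L\|^2/8,\ \|Q\|^2/4). \tag{5.3}
$$
Finally, let $x=u+v$ and $q_r=\operatorname{Re}\overline{v[r]}u[r]$. For real $s$,
$$
mD(-su)=s^2\sum_r\Big(-(s-1)(2-s)|u[r]|^4-(3s-4)q_r|u[r]|^2+2q_r^2\Big). \tag{5.4}
$$

### 5.3 Expectation and concentration

The first three lemmas are proved in Appendix A.

**Lemma 5.1.** *Let $g_r$ be standard complex Gaussian variables with arbitrary dependence, and let $\omega_r\ge0$ and $p>0$. With probability at least $1-\eta$,*
$$
\sum_r\omega_r|g_r|^{2p}\ge\tfrac12(\eta/2)^p\sum_r\omega_r .
$$

**Lemma 5.2.** *Let $e_r$ be unit vectors and $\omega_r\ge0$, with $\sum\omega_re_re_r^*\preceq I$ and $W=\sum\omega_r>0$. Put $g_r=e_r^*x$. Let $G_r$ be an event that is independent of $|g_r|$ and has probability at least $p_0$. For $T\ge1$ and $0<\eta<1$,*
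$$
\mathbb P\big(\exists r:\ T\le|g_r|^2\le2T\text{ and }G_r\text{ holds}\big)\ge\frac{p_0^2}{1+\eta+512\,T^2e^T/(\eta^2W)} .
$$

**Lemma 5.3.** *Let $b_1,\dots,b_m$ be independent standard Gaussian vectors in $\mathbb C^k$, with $m\ge k$, and let $0<\varepsilon<1$. With probability at least $1-e^{-c_\varepsilon k}$, every $v\in\mathbb C^k$ admits an index set $I$ such that*
$$
\sum_{r\in I}|b_r^*v|^2\le(1+\varepsilon)k\|v\|^2,\qquad\sum_{r\notin I}|b_r^*v|^4\le C_\varepsilon m\|v\|^4 .
$$

Define $\Phi(p,B)=|p|^2\min(|p|^2,B)$. On the event of Lemma 5.3 with $\varepsilon=1/2$,
$$
\sum_r\Phi(b_r^*v,B)\le C\big(kB\|v\|^2+m\|v\|^4\big),\qquad\sum_r|b_r^*v|^4\le C(k^2+m)\|v\|^4. \tag{5.5}
$$

**Lemma 5.4** (Oliveira [11]). *Let $\ell_1,\dots,\ell_m$ be i.i.d. random linear forms on $\mathbb R^k$ with $\mathbb E\ell_1(h)^4\le K(\mathbb E\ell_1(h)^2)^2<\infty$ for all $h$. If $m\ge C(K,\varepsilon)k$, then with probability at least $1-2e^{-c(K,\varepsilon)m}$,*
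$$
\frac1m\sum_r\ell_r(h)^2\ge(1-\varepsilon)\,\mathbb E\ell_1(h)^2\quad\text{for all }h .
$$

### 5.4 A general obstruction to convergence

**Lemma 5.5.** *Let $x=u+v$ with $u\perp v$ and $v\ne0$. Suppose that, for some $r$,*
$$
36\sum_s|u[s]|^2|v[s]|^2\le|u[r]|^4\ne0 . \tag{5.6}
$$
*Let $\mathcal D=\{v+\zeta u:|\zeta|\le1\}$. For every sufficiently small $\mu$, some $z_0\in\mathcal D$ has $f(z_\tau)\ge y_r^2/2m>0$ for all $\tau$. There is also a stationary point $z$ with $0<f(z)\le\max_{\mathcal D}f$.*

*Proof.* Put $U=|u[r]|$. The term $s=r$ in (5.6) gives $|v[r]|\le U/6$, so $y_r\ge25U^2/36$. At $z=v+\zeta u$, the $s$th residual is
$$
2\operatorname{Re}\big((\zeta-1)\overline{v[s]}u[s]\big)+(|\zeta|^2-1)|u[s]|^2. \tag{5.7}
$$
For $|\zeta|=1$, this gives $\sqrt{2mf(z)}\le4U^2/6<y_r$. On the other hand, $\sqrt{2mf(z)}\ge y_r$ whenever $z[r]=0$.

The updates lie in $\operatorname{span}\{a_s\}$, and the set
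$$
\mathcal K=\{z\in\mathcal D+\operatorname{span}\{a_s\}:f(z)\le\max\nolimits_{\mathcal D}f\}
$$
is compact. Also $0\notin\mathcal D$. Hence, for small $\mu$, the loss is nonincreasing along every segment $[z_\tau,z_{\tau+1}]$ of every trajectory from $\mathcal D$, and these trajectories stay in $\mathcal K$.

Write $z_\tau(\zeta)$ for the iterate started at $v+\zeta u$. It is continuous in $\zeta$. On $|\zeta|=1$, the map $\zeta\mapsto z_0(\zeta)[r]=v[r]+\zeta u[r]$ winds once around zero. The segments give a homotopy from this map to $\zeta\mapsto z_\tau(\zeta)[r]$. The homotopy avoids zero, because the loss stays below $y_r^2/2m$. So $z_\tau(\zeta)[r]=0$ for some $\zeta$ in the disc.

The compact sets $\{\zeta:f(z_\tau(\zeta))\ge y_r^2/2m\}$ are therefore nonempty. They decrease with $\tau$, so they have a common point, which is the required start. For small $\mu$, each step lowers $f$ by at least a fixed multiple of $\|\nabla f(z_\tau)\|^2$. Any limit point of this trajectory is therefore stationary. ∎

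The next lemma produces such a decomposition.

**Lemma 5.6.** *Normalize $\operatorname{tr}S=1$. Let $\Pi$ be an orthogonal projection with $\operatorname{tr}(\Pi S)\ge\varepsilon>0$ and $\|\Pi S\Pi\|\le1/k$, where $0<k\le n$. Put $T=576\,m/(\eta\varepsilon^2k)$, where $\eta<1/2$. For $n$ large in terms of $\eta$, with probability at least*
$$
\frac{(1-2\eta)^2}{1+\eta+1024\,T^2e^T/(\eta^2\varepsilon k)},
$$
*there is an orthogonal decomposition $x=u+v$ obeying (5.6), $\|u\|^2\le2T$ and $\|v\|^2\ge n/2$.*

*Proof.* Let $b_r=\Pi a_r$, and let $R$ be the set of $r$ for which
$$
\|a_r\|^2\|b_r\|^2\ge\frac{\varepsilon}{4m}\qquad\text{and}\qquad\|b_r\|^2\ge\frac\varepsilon4\|a_r\|^2 .
$$
We have $\sum\|a_r\|^4=1$ and $\sum\|a_r\|^2\|b_r\|^2\ge\varepsilon$. The indices violating either condition contribute at most $\varepsilon/4$ each way to the second sum, so $R$ carries at least $\varepsilon/2$ of it.

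For $r\in R$, set $e_r=b_r/\|b_r\|$ and $\omega_r=k\|a_r\|^2\|b_r\|^2$. Then
$$
\sum_{r\in R}\omega_re_re_r^*\preceq k\,\Pi S\Pi\preceq I,\qquad W\ge\frac{\varepsilon k}2,\qquad|e_r[r]|^4=\|b_r\|^4\ge\frac{\varepsilon^2}{16m}.
$$
Write $x=g_re_r+v_r$, where $g_r=e_r^*x$ and $v_r$ are independent. The variable
$$
B_r=\sum_s|e_r[s]|^2|v_r[s]|^2
$$
has mean at most $e_r^*Se_r\le1/k$. Hence the event $G_r=\{B_r\le1/(\eta k),\ \|v_r\|^2\ge n/2\}$ has probability at least $1-2\eta$.

Apply Lemma 5.2. For the index that it provides, take $u=g_re_r$ and $v=v_r$. Then
$$
36|g_r|^2B_r\le|g_r|^2\,T\,\frac{\varepsilon^2}{16m}\le|u[r]|^4,
$$
which is (5.6). ∎

### 5.5 Proof of Theorem 3.1

In this subsection, constants depend only on $\eta$, which we take to be small.

#### 5.5.1 Initialization and conditioning

Normalize $\|S\|=1$, so that $\operatorname{tr}S=n_A$. Discard zero rows from the sums, and put $e_r=a_r/\|a_r\|$, $g_r=e_r^*x$ and $\omega_r=\|a_r\|^4$. Then
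$$
M:=mY=\sum_r\omega_r|g_r|^2e_re_r^* .
$$
We claim that, with probability at least $1-3\eta$,
$$
\|M\|\ge c\max\Big(1,\frac{n_A}{n\theta}\Big). \tag{5.8}
$$
Testing $M$ on a leading eigenvector of $S$ and using Lemma 5.1 gives $\|M\|\ge\eta/4$. For the other bound, we may assume that $n_A>n\theta\ge n/\log n$. The indices with $\omega_r\ge n_A/2m$ have total weight at least $n_A/2$. Lemma 5.2, with $T=\frac12\log n$, finds one of them with $|g_r|^2\ge T$, with probability at least $1-2\eta$. For this index, $\|M\|\ge\omega_r|g_r|^2\ge n_A/(4n\theta)$. This proves (5.8).

Next, $Mx=\sum_r\omega_r|g_r|^2g_re_r$. Wick's formula gives
$$
\mathbb E\|Mx\|^2=\sum_{r,s}\omega_r\omega_s\big(4|e_r^*e_s|^2+2|e_r^*e_s|^4\big)\le6\operatorname{tr}S^2\le6n_A .
$$
A leading unit eigenvector $z_0$ obeys $|z_0^*x|\le\|Mx\|/\|M\|$. By (5.8), $\|M\|^2\ge c^2n_A/(n\theta)$. Markov's inequality now gives $|z_0^*x|^2\le Cn\theta$. Since $\|x\|^2\ge n/2$ with high probability, part 1 follows.

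For part 2, note that $H_x(h)+H_x(ih)=2h^*Yh$. So the largest eigenvalue of $H_x$ is at least $\|Y\|$, and its trace is $2\operatorname{tr}Y$. Therefore
$$
\kappa(x)\ge\frac{(2n-1)\|M\|}{2\operatorname{tr}M}.
$$
Since $\mathbb E\operatorname{tr}M=n_A$, Markov's inequality and (5.8) give $\kappa(x)\ge c/\theta$.

#### 5.5.2 The basin

Assume $m\le\rho^4n^2/C$. Since $m\ge n$, the integer $k=\lfloor4\rho^2n/9\rfloor$ is large. Normalize $\operatorname{tr}S=1$. Let $\Pi$ be the projection onto the orthogonal complement of $k$ leading eigenvectors of $S$, so that $\|\Pi S\Pi\|\le1/k$. Put $\varepsilon=\eta^3/500$.

*Case 1: $\operatorname{tr}(\Pi S)\ge\varepsilon$.* Apply Lemma 5.6, in which $T\asymp m/(\rho^2n)$. The assumption on $m$ gives $16T\le\rho^2n$. Thus $2\|u\|\le\rho\|x\|$, and the disc of Lemma 5.5 lies in $E(\rho)$. By that lemma, $E(\rho)$ is not a basin.

Since $m/(\rho^2n)\ge\rho^{-2}\ge1$, the last term in the denominator of Lemma 5.6 is at most $n^{-1}\exp(C'm/(\rho^2n))$. This gives (3.1).

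*Case 2: $\operatorname{tr}(\Pi S)<\varepsilon$.* Let $v=\Pi x$ and $u=x-v$, which are independent. Each of the following three events has probability at least $1-\eta$.

- The number $s=\rho\|x\|/\|u\|$ lies in $[1.4,1.6]$. This holds by concentration of the two norms.
- $\sum_r|u[r]|^4\ge\eta^2/16$. This follows from Lemma 5.1, because $\sum_r\|a_r-\Pi a_r\|^4\ge1-2\varepsilon\ge\frac12$.
- $\sum_r|u[r]|^2|v[r]|^2\le\varepsilon/\eta$. This holds because the mean is at most $\operatorname{tr}(\Pi S)$.

On their intersection, (5.4) and the inequality $0.8|q_r||u[r]|^2\le0.04|u[r]|^4+4q_r^2$ give
$$
mD(-su)\le s^2\Big(-\frac15\sum_r|u[r]|^4+6\sum_r|u[r]|^2|v[r]|^2\Big)<0 .
$$
The point $z_0=x-su$ lies on the boundary of $E(\rho)$. The function $\operatorname{dist}^2(\cdot,x)$ is smooth there, and its derivative along $-\nabla f(z_0)$ is $-2D(-su)>0$. So every sufficiently small step leaves $E(\rho)$. Hence $E(\rho)$ is not a basin with probability at least $1-3\eta$, and (3.1) holds in this case too.

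Finally, suppose $\rho^2\ge C_1\theta$ with $C_1$ large. Then $m\le\rho^4n^2/C$, because $m\ge n\ge\log^2n$. Also $\exp(Cm/(\rho^2n))\le\sqrt n$. Part 3 follows from (3.1). ∎

### 5.6 Proof of Theorem 3.2

#### 5.6.1 The design

Fix a small numerical constant $c_0$. Let $J$ be the least positive integer with $2^J/J\ge1/(c_0\theta)$. Then
$$
\frac{c_0\theta}{2J}\le2^{-J}\le\frac{c_0\theta}{J},\qquad J\le C\log\frac{2}{c_0\theta}.
$$
Set $k_0=\lfloor n/2^{J+1}\rfloor$ and $k_j=2^jk_0$ for $j<J$. Choose $k_J$ so that $\sum_{j=0}^Jk_j=n$. For large $n$, we have $2^jk_0\le k_j\le2^{j+2}k_0$ for all $j$, and $k_0\ge n/\log^2n$.

Take a uniformly random orthogonal decomposition $\mathbb C^n=V_0\oplus\dots\oplus V_J$ with $\dim V_j=k_j$. For $1\le j\le J$, let
$$
m_j=\lfloor m/8J\rfloor+\lfloor mk_j/8n\rfloor .
$$
Draw $m_j$ independent pairs $(b,g)$ of independent standard Gaussian vectors in $V_0\times V_j$. Each pair contributes the four sampling vectors
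$$
m_j^{-1/4}\big(b+\bar\omega\,2^{-j}g\big),\qquad\omega\in\{1,i,-1,-i\}.
$$
This uses at most $m$ rows, and we set any remaining rows to zero. For large $n$,
$$
m_j\ge\frac{m}{9n}\,k_j,\qquad\frac{k_0\log n}{m_j}\le5c_0. \tag{5.9}
$$

The space $V_0$ acts as a reference beam for the others. The next inequality expresses the benefit. A perturbation $q$ of the second component is harmless beyond a level set by that component's own amplitude $\gamma$, however strong the reference $\beta$ may be.

#### 5.6.2 A pointwise inequality

Give $\mathbb R\times\mathbb C$ the inner product $\langle X,X'\rangle=X_1X_1'+2\operatorname{Re}\bar X_2X_2'$. For $\beta,\gamma,p,q\in\mathbb C$, define
$$
\mathcal L=\big(2\operatorname{Re}(\bar\beta p+\bar\gamma q),\ \bar\beta q+\bar p\gamma\big),\qquad\mathcal Q=\big(|p|^2+|q|^2,\ \bar pq\big).
$$
Take $x[r]=\beta+\omega\gamma$ and $h[r]=p+\omega q$. Then $L_r=\mathcal L_1+2\operatorname{Re}\omega\mathcal L_2$ and $Q_r=\mathcal Q_1+2\operatorname{Re}\omega\mathcal Q_2$. So the average of $(L_r+Q_r)(L_r+2Q_r)$ over the four values of $\omega$ is $\langle\mathcal L+\mathcal Q,\mathcal L+2\mathcal Q\rangle$.

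**Lemma 5.7.** *For a numerical constant $C$,*
$$
\langle\mathcal L+\mathcal Q,\mathcal L+2\mathcal Q\rangle\ge\tfrac12\|\mathcal L\|^2-C\,\Phi(p,|\beta|^2+|\gamma|^2)-C\,\Phi(q,|\gamma|^2).
$$

*Proof.* If $|q|\le12|p|$, then $\|\mathcal Q\|^2\le C|p|^4$ and $\|\mathcal L\|^2\le C|p|^2(|\beta|^2+|\gamma|^2)$. If $12|p|<|q|\le12|\gamma|$, then $\|\mathcal Q\|^2\le C\Phi(q,|\gamma|^2)$. In both cases the claim follows from (5.2).

In the remaining case, $|p|,|\gamma|<|q|/12$. Then $|\beta||q|\le\|\mathcal L\|+\mathcal Q_1$, and so
$$
|\mathcal L_1|\le\frac{\|\mathcal L\|+2\mathcal Q_1}6,\qquad|\mathcal Q_2|\le\frac{\mathcal Q_1}{12}.
$$
It follows that
$$
3|\langle\mathcal L,\mathcal Q\rangle|\le\|\mathcal L\|\mathcal Q_1+\mathcal Q_1^2\le\tfrac12\|\mathcal L\|^2+2\|\mathcal Q\|^2,
$$
which proves the claim. ∎

#### 5.6.3 One level

Let $x_j$ and $h_j$ be the components of $x$ and $h$ in $V_j$, and scale $x$ so that $\|x_0\|=1$. With probability $1-o(1)$, we have $2^{j-1}\le\|x_j\|^2\le2^{j+3}$ for all $j$. Condition on such a decomposition. Put
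$$
\hat x_j=\frac{x_j}{\|x_j\|},\qquad\hat h_j=\frac{h_j}{\|x_j\|}=i\varphi_j\hat x_j+w_j,\qquad\sigma_j=2^{-j}\|x_j\|,
$$
where $\varphi_j\in\mathbb R$ and $\operatorname{Im}\hat x_j^*w_j=0$. Then $\sigma_j^2\asymp2^{-j}$, and $\sigma_j\le2$ for $j\ge1$.

Take $\rho^2=c_12^{-J-5}/J$, where $c_1$ is a small constant. This radius is at least $c\sqrt\theta/\log(2/\theta)$. The conditions $\operatorname{Im}x^*h=0$ and $\|h\|\le\rho\|x\|$ give
$$
\sum_{j=0}^J\|x_j\|^2\varphi_j=0,\qquad\sum_{j=0}^J2^j\big(\varphi_j^2+\|w_j\|^2\big)\le t^2:=\frac{c_1}J. \tag{5.10}
$$

For a pair at level $j$, set
$$
\beta=b^*\hat x_0,\qquad p=b^*\hat h_0,\qquad\gamma=\sigma_jg^*\hat x_j,\qquad q=\sigma_jg^*\hat h_j .
$$
By (5.1), $mD(h)=2\sum_{j\ge1}D_j$, where $D_j$ is the average of $\langle\mathcal L+\mathcal Q,\mathcal L+2\mathcal Q\rangle$ over the $m_j$ pairs.

*The positive term.* Write $\hat h_j=\alpha_j\hat x_j+h_j^\perp$ with $\hat x_j^*h_j^\perp=0$, so that $\operatorname{Im}\alpha_j=\varphi_j$. Independence of $b$ and $g$ gives
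$$
\mathbb E\mathcal L_1^2\ge\operatorname{Var}(2\operatorname{Re}\bar\beta p)=4(\operatorname{Re}\alpha_0)^2+2\|h_0^\perp\|^2\ge2\|w_0\|^2,
$$
$$
\mathbb E|\mathcal L_2|^2=\sigma_j^2\big(|\alpha_j+\bar\alpha_0|^2+\|h_0^\perp\|^2+\|h_j^\perp\|^2\big).
$$
Since $(\operatorname{Re}\alpha_j)^2\le2(\operatorname{Re}\alpha_j+\operatorname{Re}\alpha_0)^2+2\|w_0\|^2$, we obtain $\mathbb E\|\mathcal L\|^2\ge cN_j$, where
$$
N_j=\|w_0\|^2+\sigma_j^2\|w_j\|^2+\sigma_j^2(\varphi_j-\varphi_0)^2 .
$$
Each of $\mathcal L_1$, $\operatorname{Re}\mathcal L_2$ and $\operatorname{Im}\mathcal L_2$ is real-linear in $(\hat h_0,\hat h_j)$ and quadratic in Gaussian variables. By hypercontractivity, Lemma 5.4 applies to each with $K=81$. Its sample size requirement follows from (5.9) and $m\ge Cn$. So the average of $\|\mathcal L\|^2$ is at least $cN_j/2$, for all $h$ and all levels, with probability $1-o(1)$.

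*The negative terms.* With probability $1-o(1)$, the following hold at every level:

- all values of $|\beta|^2$ and $|\gamma/\sigma_j|^2$ are at most $3\log n$;
- the averages of $|\beta|^4$ and $|\gamma/\sigma_j|^4$ are at most $3$;
- (5.5) holds for the vectors $b$ and for the vectors $g$.

Let $B=15\log n$. We use $\Phi(p+p',B)\le16\Phi(p,B)+16\Phi(p',B)$ with the splitting $p=i\varphi_0\beta+b^*w_0$, and likewise for $q$. The average of the two $\Phi$ terms in Lemma 5.7 is then at most
$$
C\Big(\varphi_0^4+\|w_0\|^4+\frac{k_0B}{m_j}\|w_0\|^2\Big)+C\sigma_j^4\Big(\varphi_j^4+\|w_j\|^4+\frac{k_jB}{m_j}\|w_j\|^2\Big).
$$
By (5.9) and $\sigma_j^2k_j\le32k_0$, the terms containing $B$ total at most $Cc_0N_j$. By (5.10) and $\varphi_j^4\le8\varphi_0^4+8(\varphi_j-\varphi_0)^4$, the others total at most $Ct^2N_j+C\varphi_0^4$. The constants $C$ here do not depend on $c_0$ or $c_1$. Taking $c_0$ and $c_1$ small therefore gives numerical constants $c_2,C_2>0$ with
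$$
D_j\ge c_2N_j-C_2\varphi_0^4. \tag{5.11}
$$

#### 5.6.4 Summing the levels

The remaining error comes from rotating the reference beam. The geometric sequence of levels is what controls it. We claim that
$$
\sum_{j=1}^J2^{-j}(\varphi_j-\varphi_0)^2\ge\frac{\varphi_0^4}{32t^2}. \tag{5.12}
$$
Assume $\varphi_0\ne0$, and choose the integer $j_*\ge2$ with $4t^2/\varphi_0^2\le2^{j_*}<8t^2/\varphi_0^2$.

If $j_*\le J$, then (5.10) gives $|\varphi_{j_*}|\le|\varphi_0|/2$, and the term $j=j_*$ proves (5.12). If $j_*>J$, the first relation in (5.10) provides $j\ge1$ with $\varphi_j\varphi_0<0$. That term is at least $2^{-J}\varphi_0^2\ge\varphi_0^4/(8t^2)$. This proves (5.12).

Consequently $J\varphi_0^4\le CJt^2\sum_jN_j=Cc_1\sum_jN_j$. For small $c_1$, summing (5.11) gives
$$
\sum_jD_j\ge\frac{c_2}2\sum_jN_j .
$$
The right side is a positive definite quadratic form on $\{h:\operatorname{Im}x^*h=0\}$. Indeed, it vanishes only if all $w_j$ vanish and all $\varphi_j$ agree, and then $\operatorname{Im}x^*h=0$ forces $h=0$. So $f$ is regular on $E(\rho)$. ∎

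### 5.7 Proof of Theorem 3.3

For part 1, use Lemma 5.6 with $\Pi=I$, $\varepsilon=1$ and $k=n_A$. The hypothesis makes $n_A$ large and $T\le\frac12\log n_A$, so the probability is at least $1-6\eta$. The disc of Lemma 5.5 lies within distance $2\|u\|\le4\sqrt{T/n}\,\|x\|$ of $x$, as required.

For part 2, normalize $\|S\|=1$, and define $e_r,g_r,\omega_r$ as in Section 5.5.1. Keep only the indices with $\omega_r\ge(1-\varepsilon)n_A/m$. Their total weight is at least $\varepsilon n_A$.

For such an $r$, put $v=x-g_re_r$, $u'=(g_r/|g_r|)e_r$ and $q_s'=\operatorname{Re}\overline{v[s]}u'[s]$. Circular symmetry of $v$ gives $\mathbb E\sum_sq_s'^2\le\frac12$. Let $G_r$ be the event that
$$
\sum_sq_s'^2\le\frac{1+\varepsilon}2,\qquad\|v\|^2\ge\frac n2,\qquad\sum_sq_s'|u'[s]|^2\ge0 .
$$
This event is independent of $|g_r|$. The first two conditions hold with probability at least $\varepsilon/(1+\varepsilon)-o(1)$. Replacing $v$ by $-v$ preserves them and reverses the sign of the last sum. So $\mathbb P(G_r)\ge\varepsilon/4$.

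Apply Lemma 5.2 with $T=(1-\varepsilon)\log n_A$ and $\eta=1/2$. It provides an index with probability at least $\varepsilon^2/25$. For this index and $u=g_re_r$, (5.4) gives
$$
mD\big(-\tfrac32u\big)\le\tfrac94|g_r|^2\big(1+\varepsilon-\tfrac14\omega_r|g_r|^2\big)<0,
$$
because $\frac14\omega_r|g_r|^2\ge(1-\varepsilon)^2/(1-4\varepsilon)>1+\varepsilon$. Finally, $\|\frac32u\|\le3\sqrt{\log n/n}\,\|x\|$. ∎

### 5.8 Proof of Theorem 3.4

*Part 1.* By unitary invariance, we may take $x$ Gaussian and independent of $A$. With probability $1-o(1)$, all $\|a_r\|^2$ equal $(1+o(1))n$ and $\|A\|^2\le(4+o(1))m$. Hence $n_A\ge n/5$.

We also use a result of Candès, Strohmer and Voroninski [12]. If $m\ge Cn$, then with probability $1-o(1)$, every Hermitian $X$ of rank at most two obeys $m^{-1}\sum_r|a_r^*Xa_r|\ge c\|X\|_F$. Since $\|zz^*-xx^*\|_F^2\ge\frac12\|x\|^2\operatorname{dist}^2(z,x)$, it follows that
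$$
f(z)\ge c\,\|x\|^2\operatorname{dist}^2(z,x)\quad\text{for all }z. \tag{5.13}
$$

As in part 1 of Theorem 3.3, we obtain a decomposition obeying (5.6), with $\|u\|^2\le Cm/n$ and $\|x\|^2\ge n/2$. By (5.5), (5.6) and (5.7), on the disc $\mathcal D$ we have
$$
\sqrt{2mf}\le2\Big(\sum_s|u[s]|^4\Big)^{1/2}\le Cn\|u\|^2\le Cm .
$$
So the stationary point of Lemma 5.5 has $0<f(z)\le Cm$. By (5.13), $\operatorname{dist}(z,x)/\|x\|\le C\sqrt m/n$.

*Part 2.* Take $\|x\|=1$, and let $\delta>0$ be small in terms of $\varepsilon$. For $h=\alpha x+h^\perp$ with $\alpha$ real and $x^*h^\perp=0$,
$$
\mathbb E\big[L_r^2\mathbf 1_{y_r\le B}\big]=4\alpha^2\,\mathbb E\big[y_r^2\mathbf 1_{y_r\le B}\big]+2\|h^\perp\|^2\,\mathbb E\big[y_r\mathbf 1_{y_r\le B}\big].
$$
This is at least $2(1-\delta)\|h\|^2$ for a large constant $B=B(\delta)$. Also $\mathbb EL_r^4\le C\|h\|^4$. By Lemma 5.4, with probability $1-o(1)$,
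$$
\sum_{r:\,y_r\le B}L_r^2\ge2(1-2\delta)m\|h\|^2\quad\text{whenever }\operatorname{Im}x^*h=0 .
$$

In (5.1), apply (5.2) with parameter $\delta$ when $y_r\le B$, and apply (5.3) otherwise. Let $I$ be the set given by Lemma 5.3 for $h$, with parameter $\delta$. On $I$, bound the minima using $L_r^2\le4y_r|h[r]|^2$. Off $I$, bound them using $Q_r^2$. This gives
$$
2mD(h)\ge\|h\|^2\Big(2(1-3\delta)m-(1+\delta)n\big(\tfrac12\max_ry_r+C_\delta\big)-C_\delta m\|h\|^2\Big).
$$
With probability $1-o(1)$, we have $\max_ry_r\le(1+\delta)\log m$. The hypothesis gives $n\log m\le(4+o(1))m/(1+4\varepsilon)$ and $n=o(m)$. So, for small $\delta$ and $\|h\|\le\rho_\varepsilon$, the bracket is at least $c_\varepsilon m$. ∎

## Appendix A: Gaussian Estimates

### A.1 Proof of Lemma 5.1

Each event $|g_r|^2<\eta/2$ has probability at most $\eta/2$. By Markov's inequality, the indices for which it occurs carry more than half of the total weight with probability at most $\eta$. ∎

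### A.2 Proof of Lemma 5.2

Let $F_r=\{T\le|g_r|^2\le2T\}$. Its probability is $p=e^{-T}-e^{-2T}\ge e^{-T}/2$. Put $N=\sum_r\omega_r\mathbf 1_{F_r\cap G_r}$, so that $\mathbb EN\ge p_0Wp$.

Set $\gamma=\eta/(16T)$. If $|e_r^*e_s|\le\gamma$, then on $F_r\cap F_s$ the joint density of $(g_r,g_s)$ is at most
$$
(1-\gamma^2)^{-1}\exp\Big(\frac{4\gamma T}{1-\gamma^2}\Big)\le1+\eta
$$
times the product of the marginal densities. For each $r$, the remaining indices $s$ have total weight at most $\gamma^{-2}$, because $\sum_s\omega_s|e_r^*e_s|^2\le1$. Therefore
$$
\mathbb EN^2\le(1+\eta)W^2p^2+Wp/\gamma^2 .
$$
The lemma follows from $\mathbb P(N>0)\ge(\mathbb EN)^2/\mathbb EN^2$. ∎

### A.3 Proof of Lemma 5.3

Let $\psi(l)=l\log(em/l)$, with $\psi(0)=0$. This function is increasing on $[0,m]$. Fix a small $\delta=\delta(\varepsilon)$.

Let $G_I$ be the matrix with rows $b_r^*$, $r\in I$, where $|I|=l$. For a unit vector $u\in\mathbb C^l$, Gaussian concentration gives $\mathbb P(\|G_I^*u\|>\sqrt k+t)\le e^{-t^2}$. Take
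$$
t^2=\delta^2k+\psi(l)+2l\log(3/\delta)+l .
$$
Apply a union bound over $l$, over the at most $e^{\psi(l)}$ sets $I$, and over a $\delta$-net of size at most $(3/\delta)^{2l}$. With probability at least $1-e^{-\delta^2k}$, every $I$ obeys
$$
\|G_I\|^2\le(1-\delta)^{-2}(\sqrt k+t)^2\le(1+\varepsilon/2)k+C_\varepsilon\psi(|I|).
$$

Let $l_0\le m$ be the largest integer with $C_\varepsilon\psi(l_0)\le\varepsilon k/2$. For a unit vector $v$, let $I$ index the $l_0$ largest values of $|b_r^*v|$. The first claim follows.

For $l>l_0$, we have $k\le2C_\varepsilon\psi(l)/\varepsilon$. So the $l$th largest value of $|b_r^*v|^2$ is at most $C_\varepsilon'\log(em/l)$. The second claim follows from $\sum_{l=1}^m\log^2(em/l)\le5m$. ∎
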